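# Analysis of Deep Kernel Networks with One Center: Universality Implies Near-Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep kernel networks expand each layer at centers that are carried along by the preceding layers. We study the sparsest network of this kind. It has a radial kernel, a single center, and coefficients that are signed coordinate vectors of one fixed length. We prove that it approximates $C^s$ functions of $d$ variables, $s>1$, to accuracy $\varepsilon$ with $O(\varepsilon^{-d/s-\kappa})$ layers, for every $\kappa>0$. No finite set of layers can improve the exponent $d/s$.

This follows from a general result, a Solovay–Kitaev theorem for diffeomorphisms. If compositions of some smooth maps approximate certain quadratic maps within one fixed tolerance, then they approximate all orientation-preserving $C^s$ embeddings of a ball to any accuracy, at the near-optimal rate. The maps need no algebraic structure, and their inverses need not be available.

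## 1 Introduction

Kernel methods expand an approximant in kernel translates at the data points. The deep representer theorem [2] extends this to compositions, where each layer is expanded at the propagated data points. Wenzel, Santin and Haasdonk [17] built their Structured Deep Kernel Networks (SDKNs) on this theorem and proved that three propagated centers suffice when the depth is unbounded. They use componentwise kernels, having found multivariate radial layers unsuitable in practice. Their accuracy comes from the flat limit, in which the coefficients diverge. They leave the speed of approximation open.

The same gap is present for deep networks in general. Optimal rates are known for architectures in which arithmetic can be programmed by hand. For prescribed layers without such structure, control theory typically gives only density. We show that, for smooth layers, density in $C^3$ already forces the near-optimal rate. We answer three questions (see Table 1):

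1. Can inaccurate layers be combined into arbitrarily accurate ones? See Section 4.1.
2. How many layers does a prescribed accuracy require? See Section 4.2.
3. Is one propagated center enough for a radial kernel? See Section 4.3.

| Layers | Number of layers for accuracy $\varepsilon$ | Reference |
|---|---|---|
| Any finite set | at least $c\,\varepsilon^{-d/s}$ | Proposition 1 |
| Any set passing a fixed test in $C^3$ | at most $C\varepsilon^{-d/s-\kappa}$ | Theorem 8 |
| Gaussian or Matérn kernel, one center | at most $C\varepsilon^{-d/s-\kappa}$ | Theorem 10, Corollary 11 |

*Table 1: Worst-case rates for $C^s$ targets on a $d$-dimensional set.*

## 2 Kernel methods and deep networks

### 2.1 Notation

Throughout, $n\ge2$, and $B_R\subset\mathbb R^n$ is the closed ball of radius $R$ about $0$. We write $\|\cdot\|_{k,R}$ for the $C^k$ norm on $B_R$ and $e^{\tau Y}$ for the flow of a vector field $Y$.

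Let $\mathcal S$ be a set of maps $\mathbb R^n\to\mathbb R^n$, called *layers*. A *word* of length $\ell$ is a composition of $\ell$ layers. The map $w$ *at scale* $\lambda$ is
$$w^{[\lambda]}(x)=w(\lambda x)/\lambda .$$
Rescaling commutes with composition. A scale is *dyadic* if it equals $2^{-i}$ with $i\ge0$.

We use the following consequence of the chain rule. If $\eta=\sum_i\|g_i\|_{m,R+1}$ is small, then the composition of the maps $\mathrm{id}+g_i$ equals $\mathrm{id}+g$, where
$$\|g\|_{m,R}\le C\eta,\qquad \Big\|g-\sum_i g_i\Big\|_{m-1,R}\le C\eta^2. \tag{1}$$
The constant does not depend on the number of factors.

### 2.2 Approximation with finitely many layers

For $s>1$, let $\mathcal D_s(\Lambda)$ be the set of orientation-preserving maps $F:B_1\to B_1$ with
$$\|F\|_{C^s}\le\Lambda,\qquad |F(x)-F(x')|\ge|x-x'|/\Lambda .$$
Here $C^s$ is the Hölder space if $s$ is not an integer. A set has *dimension at most $d$* if it can be covered by $O(\rho^{-d})$ balls of radius $\rho$.

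**Proposition 1 (Lower bound).** *Let $\mathcal S$ be finite, $\Lambda$ large and $\varepsilon$ small. If every $F\in\mathcal D_s(\Lambda)$ is within $\varepsilon$ on $B_1$ of a word of length at most $\ell$, then $\ell\ge c\,\varepsilon^{-n/s}$. For the unit ball of $C^s([0,1]^d)$, with fixed input and output maps, the bound is $\ell\ge c\,\varepsilon^{-d/s}$.*

*Proof.* Add to the identity, respectively to zero, disjoint bumps of height $3\varepsilon$ and width $C\varepsilon^{1/s}$ with arbitrary signs. This gives $2^{c\varepsilon^{-n/s}}$, respectively $2^{c\varepsilon^{-d/s}}$, targets that need different words. There are at most $(|\mathcal S|+1)^\ell$ words. ∎

### 2.3 Related work

Rates for ReLU networks are proved in [18], entropy-optimal rates with quantized weights in [8], and rates with one-bit weights in [10]. These works rely on explicit arithmetic modules.

Density and controllability for flows of finitely many vector fields are studied in [1, 5, 9, 15]. Cai [4] constructs a finite vocabulary of maps whose words are universal approximators. These results are qualitative. Kernel flows with a few moving control points are used in shape analysis [7], and residual radial networks with many centers per layer are universal [16].

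The model for Theorem 8 is the Solovay–Kitaev theorem [6], by which every dense, inverse-closed set of generators of $SU(N)$ approximates efficiently. Bouland and Giurgica-Tiron [3] removed the need for inverses by averaging errors over a finite group. We borrow the idea of correcting errors by commutators. Our group is infinite-dimensional, and we dispense with inverses by a different device, namely reordering a fixed list of words.

Rescaling near a point to find flows in the closure of a pseudogroup goes back to Nakai [14] and Loray and Rebelo [13]. Lemma 4 is the standard saturation technique of control theory [12]. The flat limit and the role of quadratic maps are taken from [17]. To our knowledge, neither Theorem 8 nor universality with one radial center was known.

## 3 One-center kernel networks

### 3.1 Setup

**Assumption 1 (Radial function).** The function $\varphi:[0,\infty)\to\mathbb R$ is bounded and Lipschitz. It is smooth on $(0,\infty)$, and $\varphi(r)<\varphi(0)=1$ for $r>0$.

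This covers the Gaussian, the inverse multiquadrics and the Matérn kernels of order at least $1/2$.

Fix a shape parameter $\sigma>0$, a step $h>0$ and a center $z_0\in\mathbb R^n$. A *one-center network* of depth $L$ maps $x_0$ to $x_L$ by
$$x_l=x_{l-1}+\varphi(\sigma|x_{l-1}-z_{l-1}|)\,\alpha_l,\qquad z_l=z_{l-1}+\alpha_l,\qquad \alpha_l\in\{\pm h\mathbf e_1,\dots,\pm h\mathbf e_n\}. \tag{2}$$
The point $z_l$ is the image of $z_0$ under the first $l$ layers. Thus (2) is the residual form of the radial architecture in [17, Section 3.1], with one propagated center.

The network is *balanced* if $\sum_l\alpha_l=0$. Balanced networks return the center to $z_0$, so they are closed under composition.

### 3.2 Sparsity and a conserved measure

Each layer of (2) is specified by $\log_2(2n)$ bits. Its kernel matrix is the number $1$, and for a positive definite kernel its residual has native space norm $h$. None of these quantities will depend on the accuracy.

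For $\sigma=1$, the relative position $y=x-z$ is transformed by
$$G_\alpha(y)=y-\psi(y)\alpha,\qquad \psi(y)=1-\varphi(|y|). \tag{3}$$
These maps are Euler steps for the fields $X_a=\psi\,\partial_a$, whose flows preserve the measure $dy/\psi$. The continuous-time model therefore has a conservation law. In Section 4.3 the discretization error supplies the missing directions.

## 4 Analysis of approximation properties

For $m\ge3$ and $0<\lambda\le1$, let $\mathcal T_m(\lambda)$ be the compact set of polynomial maps $T=T_0+\dots+T_{m-1}$ whose homogeneous parts satisfy
$$|T_0|\le1,\qquad |T_1-c\,\mathrm{id}|\le\tfrac1{100}\ \text{ for some }c\in[\tfrac12,2],\qquad |T_j|\le100^{-j}\lambda^{j-1}\quad(j\ge2).$$
The norms are those of the associated symmetric multilinear maps. On $B_8$ we have $|DT-cI|\le1/50$, so $T$ embeds $B_8$ into $B_{18}$.

The tolerances $t_m>0$ below depend only on $m$ and $n$. They are fixed in Lemmas 2 and 3.

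**Assumption $(H_m)$.** For every $T\in\mathcal T_m(1)$ there is a word $w$, of class $C^\infty$ near $B_8$, with $\|w-T\|_{m,8}<t_m$.

By compactness, finitely many words suffice, and all later words are compositions of these. The main theorem assumes only $(H_3)$, which concerns quadratic maps.

### 4.1 Refinement in the flat limit

On a small ball a smooth error is almost a polynomial. We cancel this polynomial and let the rescaling shrink the rest.

**Lemma 2 (Refinement module).** *For each $m\ge3$ there are a dyadic $\mu<1$ and $t_m>0$ such that $(H_m)$ implies the following, with a constant $C'$ depending on the layers. For $\lambda=\mu^r$, $r\ge0$, and every $T\in\mathcal T_m(\lambda)$, there is a word $w$ of length at most $C'/\lambda$ with*
$$\|w^{[\lambda]}-T\|_{m,8}\le t_m\lambda^{m-3/2},\qquad \|w^{[\lambda]}-T\|_{m+1,8}\le C'\lambda^{m-3/2}.$$
*The statement remains true if $t_m$ is decreased.*

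*Proof.* In this proof $C$ depends only on $m$ and $n$. Put $I=m\log_2(1/\mu)$ and $K=C_1I$. We first choose $C_1$ large, then $\mu$ small, and then $t_m$ small.

The case $r=0$ is $(H_m)$. Suppose that the claim holds for $\lambda$, and write all words at scale $\lambda$. Let $t=t_m\lambda^{m-3/2}$ and $t'\ge t$ be the two error bounds.

*Step 1: A switch.* Let $Z_1,\dots,Z_p$ be the monomial vector fields of degree less than $m$. For each of them, say $Z$, and each $\eta\in(0,\frac12]$, there are an affine map $A$ and a polynomial field $Y$ of degree less than $m$, with coefficients bounded by $C$, such that
$$A_*Y-Y=\eta Z,\qquad\text{where } A_*Y=DA\cdot Y\circ A^{-1}.$$
If $Z$ has degree $j\ne1$, take $A=(1+\eta)\,\mathrm{id}$ and $Y=\eta Z/((1+\eta)^{1-j}-1)$. If $Z=x_a\partial_b$, take $A=\mathrm{id}-\eta\mathbf e_a$ and $Y=\frac12(x_a^2-\eta x_a)\partial_b$.

The maps $A$, $A^{-1}$ and $\mathrm{id}\pm KtY$ belong to $\mathcal T_m(\lambda)$, because $t\le t_m\lambda^{m-2}$. Choose words for them, with errors $e_1,e_2,e_\pm$. Arrange these same four words in two orders:
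$$S_\pm=(A+e_1)\circ(\mathrm{id}\pm KtY+e_\pm)\circ(A^{-1}+e_2)\circ(\mathrm{id}\mp KtY+e_\mp).$$
Then $\|S_\pm-\mathrm{id}\|_{m,2}\le CKt$. Expansion in $C^{m-1}(B_2)$ gives
$$S_\pm=\mathrm{id}+b\pm v+O(K^2t^2),$$
where
$$b=e_1\circ A^{-1}+DA\,e_2+\tfrac12(A_*+1)(e_++e_-),\qquad v=Kt\eta Z+\tfrac12(A_*-1)(e_+-e_-).$$
The offset $b$ does not depend on the sign. Since $A$ is within $C\eta$ of the identity,
$$\|b\|_{m-1,2}\le Ct,\qquad \|v-Kt\eta Z\|_{m-1,2}\le C\eta t. \tag{4}$$

*Step 2: Choosing the signs.* Take three switches for each $Z_k$ and each $\eta=2^{-i}$, $1\le i\le I$. Their number is $N=3pI$. By (1), their composition $S$ with signs $\epsilon_\nu$ satisfies $\|S-\mathrm{id}\|_{m,1}\le CNKt$ and
$$S=\mathrm{id}+\sum_\nu b_\nu+\sum_\nu\epsilon_\nu v_\nu+O(N^2K^2t^2)\quad\text{in }C^{m-1}(B_1).$$

Let $\pi$ denote the Taylor polynomial of degree $m-1$ at $0$, and measure polynomials by their largest coefficient. For every polynomial field $u$ of degree less than $m$ with $|u|\le2Kt$, the signs can be chosen so that
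$$\Big|u-\sum_\nu\epsilon_\nu\pi v_\nu\Big|\le2Kt\,2^{-I}. \tag{5}$$
To see this, treat $i=1,\dots,I$ in turn and put $a_i=Kt2^{-i}$. Suppose the remainder before stage $i$ is at most $4a_i$. Each of its coefficients is then within $a_i$ of one of $\pm a_i,\pm3a_i$, and three signs select that value. By (4), the deviations of the $\pi v_\nu$ add at most $3pC2^{-i}t\le a_i$. The new remainder is at most $2a_i=4a_{i+1}$.

*Step 3: Correction and rescaling.* Let $T'\in\mathcal T_m(\mu\lambda)$. Then $T(x)=\mu T'(x/\mu)$ belongs to $\mathcal T_m(\lambda)$. Choose a word $T+e$ for it and put $w=(T+e)\circ S$. In $C^{m-1}(B_1)$,
$$w-T=DT\cdot\Big(DT^{-1}e+\sum b_\nu+\sum\epsilon_\nu v_\nu\Big)+O(N^2K^2t^2).$$
The polynomial $u=-\pi(DT^{-1}e+\sum b_\nu)$ does not depend on the signs, and $|u|\le CNt\le2Kt$. Apply (5). As $2^{-I}=\mu^m$ and $t_m$ is small,
$$|\pi(w-T)|\le CI\mu^mt,\qquad \|w-T\|_{m,1}\le CI^2t .$$
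Taylor's formula on $B_{8\mu}$ now yields
$$\|w^{[\mu]}-T'\|_{m,8}\le C\big(\mu^{-1}|\pi(w-T)|+\mu^{m-1}\|w-T\|_{m,1}\big)\le CI^2\mu^{m-1}t .$$

The derivative of order $m+1$ of a composition is linear in the derivatives of that order of its factors. Hence $|D^{m+1}(w-T)|\le CI^2t'$ on $B_1$, and rescaling multiplies this by $\mu^m$.

For small $\mu$, both error bounds have therefore been multiplied by at most $\mu^{m-3/2}$. The length has been multiplied by at most $4N+1\le1/\mu$. ∎

From now on $c_*>0$ is a small constant, depending only on $n$, which is fixed in Proposition 7.

**Lemma 3 (Scaling module).** *Assume $(H_m)$ with $t_m$ small enough. For every dyadic $\lambda$ there are words $U,\bar U$ of length $O(1/\lambda)$ such that $H=U/\lambda$ and $\bar H=\bar U(\lambda\,\cdot)$ are within $c_*$ of the identity in $C^m(B_7)$.*

*Proof.* For $l\ge0$ choose $r$ with $\mu^{r+1}<2^{-l}\le\mu^r$. Let $u_l$ and $\bar u_l$ be the words of Lemma 2 for $\frac12\mathrm{id}$ and $2\,\mathrm{id}$ at scale $\mu^r$. At scale $2^{-l}$ their errors in $C^m(B_8)$ are at most $t_m\mu^{3r/2-1}$. The sum of these errors over $l$ is at most $C(\mu)t_m$.

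For $\lambda=2^{-i}$, put $U=u_{i-1}\circ\dots\circ u_0$ and $\bar U=\bar u_0\circ\dots\circ\bar u_{i-1}$. Then $H$ is the composition of the maps $2u_l^{[2^{-l}]}$, and $\bar H$ is the composition of the maps $\bar u_l^{[2^{-l}]}(\cdot/2)$. Apply (1). The lengths form a geometric sum. ∎

Next we pass from $(H_3)$ to all orders. Fix an open set $O$, an order $k$, and a family $(\mathcal W_\nu)$ of sets of maps, each closed under composition. The index $\nu$ tends to some limit.

A smooth field $Y$ on $O$ is *admissible* if the following holds. Whenever its trajectories from a compact set stay in $O$ up to time $\tau>0$, there are $w_\nu\in\mathcal W_\nu$, smooth near that set, which converge on it to $e^{\tau Y}$ in $C^k$.

**Lemma 4 (Admissible fields).**

1. *The admissible fields form a convex cone that is closed in $C^\infty(O)$.*
2. *The fields $Y$ for which $\pm Y$ are admissible form a Lie algebra.*
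3. *If $O\supset B_{20}$ and all polynomial fields of degree at most two are admissible, then for every $m$,*
$$\sup_{T\in\mathcal T_m(1)}\ \inf_{w\in\mathcal W_\nu}\|w-T\|_{k,8}\to0 .$$

The proof is in Appendix A.1.

**Lemma 5 (Order adjustment).** *If $(H_3)$ holds, then for every $m\ge3$ there is a dyadic scale at which the layers satisfy $(H_m)$.*

*Proof.* It suffices to pass from $m$ to $m+1$. Let $\mathcal W_r$ consist of the words at scale $\lambda/4$, where $\lambda=\mu^r$. Take $k=m+1$, and let $O$ be the interior of $B_{32}$.

Let $Y$ have degree at most two, and put $\tau=c\lambda$ with $c$ small. The map $x+\tau Y(4x)/4$ belongs to $\mathcal T_m(\lambda)$. By Lemma 2, $\mathcal W_r$ contains a map equal to $\mathrm{id}+\tau Y+O(\tau^{3/2})$ in $C^{m+1}(B_{32})$. Its powers converge to the flow of $Y$ as $r\to\infty$, so $Y$ is admissible. Lemma 4(3) gives $(H_{m+1})$ for large $r$. ∎

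### 4.2 Deep construction of the approximant

Consider the fields
$$\partial_j,\qquad Y_0=\sum_i x_i(1-x_i^2)\partial_i,\qquad Y_j=\prod_i(1-x_i^2)^3\,\partial_j\qquad(1\le j\le n).$$
A *gate* is the flow of one of them for a time $|\tau|\le\tau_0$, restricted to $Q=[-2,2]^n$. We fix $\tau_0\le1$ so small that all gates are $2$-Lipschitz and their trajectories stay in $[-3,3]^n$.

**Lemma 6 (Flow module).** *For every $\kappa>0$ there are $k$ and $\omega$ with the following property. Let $e$ be smooth and supported in $B_{1/8}$, with $|De|\le\frac12$ and $\|e\|_{C^k}\le\Lambda$. For $\varepsilon<\varepsilon_0(\kappa,\Lambda,n)$ there is a list of $O(\varepsilon^{-\kappa})$ gates whose composition is within $\varepsilon$ of $\mathrm{id}+e$ on $B_{1/8}$. This remains true if each gate is replaced by any map within $\varepsilon^\omega$ of it on $Q$.*

The proof is in Appendix A.2.

**Proposition 7 (Smooth targets).** *Assume $(H_3)$. Let $\mathcal E$ be a family of smooth maps supported in $B_4$, bounded in every $C^k$, with $\|e\|_{C^1}\le c_*$. For every $\kappa>0$, each map $\mathrm{id}+e$ with $e\in\mathcal E$ is within $\varepsilon$ on $B_5$ of a word of length $O(\varepsilon^{-\kappa})$, uniformly in $e$.*

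*Proof.* Take $k$ and $\omega$ from Lemma 6, and let $m\ge k$ be large. By Lemma 5, $(H_m)$ holds at some dyadic scale $\lambda_*$. Fix a power of two $R$ with $[-3,3]^n\subset B_R$. For $\lambda=\mu^r$, we work at scale $\lambda_*\lambda/R$.

*Step 1: Gates.* The gate fields have degree at most $J=6n$. Each gate is a product of $O(\lambda^{-J})$ flows $e^{\tau Y}$ with $|\tau|\le\lambda^J$. In the Taylor expansion of such a flow in $\tau$, the coefficient of $\tau^i$ is a polynomial of degree at most $1+i(J-1)$.

Truncate the expansion at $i=\lfloor(m-2)/(J-1)\rfloor$. The remainder is $O(\lambda^{m-1})$, and the part of degree $j\ge2$ is $O(\lambda^{(j-1)J/(J-1)})$. For small $\lambda$, the truncation, written at scale $\lambda_*\lambda$, therefore belongs to $\mathcal T_m(\lambda)$.

By Lemma 2, every gate is within $O(\lambda^{m-3/2-J})$ on $Q$ of a word of length $O(\lambda^{-J-1})$. Choose $\lambda$ so that $\lambda^{m-2-J}$ is comparable to $\varepsilon^\omega$. For small $\varepsilon$ the error is then below $\varepsilon^\omega$. If $m$ is large enough, the length is $O(\varepsilon^{-\kappa})$.

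*Step 2: Entering and leaving the small ball.* Apply Lemma 3 twice: to the original layers with the scale $\lambda_*$, and to the rescaled layers with the scale $\lambda/(64R)$. Composition gives words $U,\bar U$ of length $O(1/\lambda)$.

As maps into and out of the working coordinates, these words equal $H/64$ and $\bar H(64\,\cdot)$. Here $H$ and $\bar H$ are within $Cc_*$ of the identity in $C^1(B_6)$, with $C=C(n)$. They are bounded in $C^m(B_6)$ uniformly in $\lambda$, because the first pair of words is fixed and smooth.

Put $\Psi=\bar H^{-1}\circ(\mathrm{id}+e)\circ H^{-1}$ on $B_{5.5}$. Multiply $\Psi-\mathrm{id}$ by a cutoff that equals one on $B_{5.2}$ and is supported in $B_{5.5}$, and call the resulting map $\Psi'$. For small $c_*$ we have $H(B_5)\subset B_{5.2}$, and $\Psi'(64\,\cdot)/64$ satisfies the hypotheses of Lemma 6.

Replace the gates of that lemma by the words of Step 1. This gives a word $w$ of length $O(\varepsilon^{-2\kappa})$, and $\bar U\circ w\circ U$ is within $C\varepsilon$ of $\mathrm{id}+e$ on $B_5$. Since $\kappa$ was arbitrary, the claim follows. ∎

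We can now prove the main result.

**Theorem 8 (Near-optimal rate from a fixed test).** *Assume $(H_3)$. There is a finite subset of $\mathcal S$ with the following property. Let $s>1$, $\Lambda\ge1$, $\kappa>0$, and let $\Omega\subset B_1$ have dimension at most $d$. Then there is $C$ such that, for all $F\in\mathcal D_s(\Lambda)$ and $\varepsilon\in(0,1)$, some word $w$ in these layers satisfies*
$$\sup_\Omega|w-F|\le\varepsilon,\qquad \operatorname{length}(w)\le C\varepsilon^{-d/s-\kappa}.$$

*Proof.* *Step 1: Reduction to maps near the identity.* We use the disc theorem [11, Chapter 8]. It states that an orientation-preserving smooth embedding of a smaller closed ball into the interior of $B_2$ extends to a diffeomorphism that is isotopic to the identity with support in $B_2$.

The class $\mathcal D_s(\Lambda)$ is relatively compact in $C^1$, and its closure consists of embeddings. Extend each of these to a slightly larger ball and approximate it there by a smooth embedding. Compactness gives finitely many diffeomorphisms $F_0$, as in the disc theorem, such that every $F$ can be written on $B_1$ as
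$$F=F_0\circ(\mathrm{id}+e),$$
with $e$ as small in $C^1$ as we wish and bounded in $C^s$. Extend $e$ with support in $B_2$, keeping these bounds up to a constant.

Each $F_0$ is a fixed finite product of maps covered by Proposition 7. It remains to approximate $\mathrm{id}+e$ on $\Omega$.

*Step 2: Decomposition by scale.* Mollify $e$ at scale $2^{-j}$ with a compactly supported kernel whose moments of order $1,\dots,\lceil s\rceil$ vanish. Call the result $e_j$, and put $F_j=\mathrm{id}+e_j$. Then $|e-e_j|\le C2^{-js}$, and
$$F_{j+1}=(\mathrm{id}+g_j)\circ F_j,\qquad g_j=(e_{j+1}-e_j)\circ F_j^{-1},\qquad |D^kg_j|\le C_k2^{j(k-s)} .$$
The last bound uses $|D^kF_j^{-1}|\le C_k2^{j(k-1)}$ for $k\ge1$.

Fix a large $j_0$, and stop at a level $j_1$ with $2^{-j_1s}$ comparable to $\varepsilon$. Proposition 7 applies to $F_{j_0}$.

*Step 3: Decomposition by position.* Take a smooth partition of unity by translates of a fixed bump, rescaled to have supports of radius $2^{-j}$. Keep only the members $\zeta_1,\dots,\zeta_P$ whose supports meet $F_j(\Omega)$. Then $P=O(2^{jd})$. Put
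$$\Phi_i=\mathrm{id}+(\zeta_1+\dots+\zeta_i)g_j .$$
We have $|D\Phi_i-I|\le C2^{-j(s-1)}$, and $\Phi_P\circ F_j=F_{j+1}$ on $\Omega$. The map $\Phi_P$ is the composition of the *pieces*
$$\Phi_i\circ\Phi_{i-1}^{-1}=\mathrm{id}+(\zeta_ig_j)\circ\Phi_{i-1}^{-1}.$$

Each piece is supported in a ball of radius $\rho=2^{1-j}$ about some $a\in B_2$. It therefore equals $A\circ(\mathrm{id}+\tilde e)\circ A^{-1}$, where $A(x)=a+\rho x$. The map $\tilde e$ is supported in $B_1$ and satisfies $\|\tilde e\|_{C^k}\le C_k2^{-j(s-1)}$.

The piece is unchanged if $A$ is replaced by any diffeomorphism that agrees with it on $B_1$. Take a cutoff equal to one on $B_3$ and supported in $B_4$. Use the flow of the cut-off field $-x$ for time $\log(1/\rho)$, followed by the flow of the cut-off constant field $a$ for time one. Subdividing these flows writes each piece as a product of $O(j)$ maps. All of them are $2$-Lipschitz and belong to one family covered by Proposition 7.

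*Step 4: Errors and length.* Replace each of these maps by a word with error $\delta$. Each piece then has error at most $2^{Cj}\delta$. The composition of all exact pieces after any given one has a bounded Lipschitz constant, because $\sum_j2^{-j(s-1)}<\infty$.

The total error is thus at most $C\varepsilon+\varepsilon^{-C}\delta$. Take $\delta=\varepsilon^{C+1}$. The exact maps preserve $B_4$, so all intermediate points stay in $B_5$. For any $\kappa'>0$, the total length is
$$O\Big(\sum_{j\le j_1}j\,2^{jd}\,\delta^{-\kappa'}\Big).$$
This is $O(\varepsilon^{-d/s-\kappa})$ for small $\kappa'$. ∎

**Remark 9.**

1. *Universality implies near-optimality.* If words in smooth layers approximate all orientation-preserving smooth embeddings of $B_8$ in $C^3$, then $(H_3)$ holds. Finitely many of the layers then attain the exponent of Proposition 1, up to any $\kappa>0$.
2. *A fixed precision suffices.* The condition $(H_3)$ involves finitely many words and strict inequalities. For smooth layers it survives smooth perturbations that are small in $C^3$ on a large ball. Rounding the weights to a sufficiently large fixed number of bits therefore limits neither the accuracy nor the exponent.
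3. *SDKNs.* Fix a center $z\notin B_8$. With this one center and the Gaussian kernel, an SDKN block realizes the maps
$$x\mapsto z+\sum_j b_j\big(e^{-(a_j\cdot(x-z))^2}-1\big),$$
where the constants come from a neuron with $a_j=0$. These maps fix $z$. By the flat limit, their components approximate all even polynomials in $x-z$ that vanish at $z$. Such polynomials are dense in $C^3(B_8)$, since $B_8-z$ lies in an open half-space. Hence Theorem 8 applies to SDKNs with one center, built from a finite list of blocks.

### 4.3 Universal approximation with one center

**Theorem 10 (One radial center).** *Let $\varphi$ satisfy Assumption 1. There are $\sigma>0$, $h>0$ and $z_0\in\mathbb R^n$ such that the balanced networks (2) satisfy $(H_3)$. With these fixed parameters, the conclusion of Theorem 8 holds with the depth $L$ in place of the length.*

*Proof.* We first take $\sigma=1$ and use the relative coordinate (3) on $O=\mathbb R^n\setminus\{0\}$. There $\psi$ is smooth and positive. We also regard $\psi$ as a function of $r=|y|$.

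*Step 1: The limit $h\to0$.* Let $\mathcal C$ be the cone of admissible fields for the balanced words in the maps $G_\alpha$, with $k=3$ and $h\to0$.

Powers of $G_{\mp h\mathbf e_a}$ converge to the flows $e^{\pm\tau X_a}$, which are complete on $O$. These flows generate a group $\Gamma$. It acts transitively on $O$, since $O$ is connected and the $X_a$ span every tangent space.

Commutators are balanced, and so are conjugates of balanced words. Hence $\mathcal C$ contains $\pm[X_a,X_b]$ and is invariant under $\Gamma$. By differentiation and Lemma 4, $\mathcal C$ contains the ideal $\mathfrak g$ generated by the brackets $[X_a,X_b]$ in the Lie algebra of the $X_a$. Moreover,
$$G_{-h\mathbf e_1}\circ G_{h\mathbf e_1}=\mathrm{id}+h^2V+O(h^3),\qquad V=-\psi\,(\partial_1\psi)\,\partial_1,$$
so $V\in\mathcal C$.

Put $\operatorname{div}_\psi Y=\psi\operatorname{div}(Y/\psi)$. This vanishes on $\mathfrak g$, whereas
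$$\operatorname{div}_\psi V=\beta:=-\psi\,\partial_1^2\psi,\qquad \operatorname{div}_\psi(\gamma_*V)=\beta\circ\gamma^{-1}\quad(\gamma\in\Gamma).$$
The function $\beta$ takes both signs. Indeed, $\partial_1^2\psi$ equals $\psi'(r)/r$ at $r\mathbf e_2$, which is positive somewhere. It equals $\psi''(r)$ at $r\mathbf e_1$, which is negative somewhere because $\psi$ is bounded.

*Step 2: Divergence-free Taylor terms.* We have
$$[X_a,X_b]=\chi R_{ab},\qquad \chi=\psi\psi'/r,\qquad R_{ab}=y_a\partial_b-y_b\partial_a .$$
The function $\chi$ is not constant, since otherwise $\psi^2=\chi r^2$. Fix $r_0$ with $\chi(r_0)\chi'(r_0)\ne0$. Put $y_0=r_0\mathbf e_1$, $\chi_0=\chi(r_0)$ and $x=y-y_0$.

Let $L_j$ be the space of Taylor terms of degree $j$ of those fields in $\mathfrak g$ that are $O(|x|^j)$. Then $[L_i,L_j]\subset L_{i+j-1}$.

For $b\ge2$, put $X=X_1+iX_b$ and $R=R_{1b}$. From $[R,X]=iX$ and $R\chi=0$, induction gives
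$$\operatorname{ad}_{\chi R}^{\,k}X=(i\chi)^kX-k(i\chi)^{k-1}(X\chi)R .$$
For every complex polynomial $P$ with $P(0)=0$, the real and imaginary parts of
$$P(\chi)X+iP'(\chi)(X\chi)R$$
therefore belong to $\mathfrak g$. We make two choices of $P$.

- The choice $P=\chi(\chi-\chi_0)^{j+1}$ shows that $x_1^j\partial_b\in L_j$.
- A choice with $P=1+O((\chi-\chi_0)^3)$ shows that $\mathfrak g$ contains fields with the same $1$-jets at $y_0$ as $X_1$ and $X_b$. Thus $L_0$ contains all constant fields.

The field $\chi_0r_0X_b-\psi(r_0)\chi R$ vanishes at $y_0$. Its linear part is $\psi(r_0)\chi_0\,x_b\partial_1$ plus a multiple of $x_1\partial_b$. So $L_1$ contains all $x_b\partial_1$ and $x_1\partial_b$, which generate $\mathfrak{sl}_n$.

The divergence-free homogeneous quadratic fields form an irreducible $\mathfrak{sl}_n$-module that contains $x_1^2\partial_2$. Hence they all belong to $L_2$.

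*Step 3: A term with divergence.* Choose $p'$ with $\beta(p')<0$, and $\gamma'\in\Gamma$ with $\gamma'(p')=y_0$.

Follow a path in $O$ from a point where $\beta>0$ to the first zero $p_*$ of $\beta$. Along it $\log\beta\to-\infty$. So there are points $p\to p_*$ with $\beta(p)>0$ and $|\nabla\beta(p)|/\beta(p)\to\infty$.

Choose $\gamma_p\in\Gamma$ with $\gamma_p(p)=y_0$ and $D\gamma_p(p)$ bounded, by moving $p$ to $p_*$ with short flows and then applying a fixed element of $\Gamma$. Put
$$W=\frac{(\gamma_p)_*V}{\beta(p)}+\frac{\gamma'_*V}{|\beta(p')|}\in\mathcal C .$$
Then $\operatorname{div}_\psi W$ vanishes at $y_0$. For $p$ close to $p_*$, its gradient at $y_0$ does not vanish.

Subtract an element of $\mathfrak g$ to remove the constant term of $W$. The linear term is then traceless, so another element of $\mathfrak g$ removes it. These subtractions do not change $\operatorname{div}_\psi W$. We obtain an element of $\mathcal C$ whose leading term is quadratic and has nonzero divergence.

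*Step 4: The flat limit.* Apply Lemma 4 again, now on $\mathbb R^n$. Let $\mathcal W_\lambda$ consist of the compositions of forward flows of fields in $\mathcal C$, written in the coordinate $(y-y_0)/\lambda$, and let $\lambda\to0$.

If $Y\in\mathcal C$ has leading term of degree $j$, then $\lambda^{-j}Y(y_0+\lambda\,\cdot)$ converges to that term. All leading terms are therefore admissible. The new cone contains the divergence-free fields of degree at most two, and in particular it is invariant under $SL_n$.

It also contains one homogeneous quadratic field with nonzero divergence. Since $SL_n$ acts transitively on nonzero linear forms, it contains all homogeneous quadratic fields. Brackets with constant fields give all linear fields.

By Lemma 4(3), for small $\lambda$, finitely many elements of $\mathcal W_\lambda$ approximate all of $\mathcal T_3(1)$ within $t_3/2$. For a small step $h'$, each of them is within $t_3/2$ of a rescaled balanced word. These rescaled words are the networks (2) with
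$$\sigma=\lambda,\qquad z_0=-y_0/\lambda,\qquad h=h'/\lambda .$$
This proves $(H_3)$. Apply Theorem 8 with these finitely many balanced networks as the layers. ∎

**Corollary 11 (Scalar functions).** *Let $\varphi$ satisfy Assumption 1, and let $d\ge1$ and $n=d+1$. There are $\sigma,h,z_0$ such that the following holds for all $s>1$, $\kappa>0$ and $\varepsilon\in(0,1)$. If $\|f\|_{C^s([0,1]^d)}\le1$, then some network (2) of depth $L\le C\varepsilon^{-d/s-\kappa}$ maps each $(x,0)$, $x\in[0,1]^d$, to a point whose last coordinate is within $\varepsilon$ of $f(x)$. The exponent $d/s$ cannot be lowered.*

*Proof.* Extend $f$ to $\mathbb R^d$ with bounded $C^s$ norm and $|f|\le2$. For $R=\max(4,\sqrt d)$, the map
$$F(x,\xi)=\big(x/2,\ \xi/2+f(x)\big)$$
embeds $B_R$ into itself and preserves orientation. Rescale Theorem 10 from $B_1$ to $B_R$, and take $\Omega=[0,1]^d\times\{0\}$. The counting argument of Proposition 1 gives the lower bound, since there are $(2n)^L$ networks of depth $L$. ∎

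## 5 Conclusion and Outlook

For smooth layers, one test of fixed accuracy implies both universality and the best exponent that a finite set of layers can have. Radial kernel networks pass this test with a single propagated center and $2n$ possible coefficients.

The results have some limits. The constants are not explicit, and the upper and lower bounds differ by the factor $\varepsilon^{-\kappa}$. Theorem 10 uses a wide kernel and a center outside the domain. The lower bound concerns finite sets of layers and does not exclude faster rates with real coefficients. We also do not claim that training finds these networks.

It remains open whether $\varepsilon^{-\kappa}$ can be replaced by a power of $\log(1/\varepsilon)$, and whether Theorem 8 has an analogue for volume-preserving layers.

## A Further proofs

### A.1 Proof of Lemma 4

Being a limit of maps $w_\nu\in\mathcal W_\nu$ is preserved under composition and under $C^k$ limits. Parts 1 and 2 follow from the continuous dependence of flows on their fields, the Trotter product formula and the commutator product formula. For smooth fields, these converge in $C^k$ on compact sets.

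For part 3, we show that the fields of degree at most two generate all polynomial fields. For $i\ne j$,
$$\begin{aligned}
[x_i^2\partial_i,\,x^\alpha\partial_j]&=\alpha_i\,x_ix^\alpha\partial_j, &
[x_j^2\partial_j,\,x^\alpha\partial_j]&=(\alpha_j-2)\,x_jx^\alpha\partial_j,\\
[x_ix_j\partial_j,\,x^\alpha\partial_j]&=(\alpha_j-1)\,x_ix^\alpha\partial_j, &
[x_j^2\partial_i,\,x_ix_j\partial_j]&=x_j^3\partial_j-2x_ix_j^2\partial_i .
\end{aligned}$$
By induction on the degree, the first three identities give every monomial field of degree at least three other than $x_j^3\partial_j$. The fourth gives that one. By part 1 and the density of polynomials, all smooth fields on $O$ are admissible.

For $T\in\mathcal T_m(1)$, the maps $(1-\tau)\,\mathrm{id}+\tau T$, $0\le\tau\le1$, embed $B_8$ into $B_{18}$. Their velocity extends to a smooth time-dependent field. Approximating it by a field that is piecewise constant in time shows that $T$ is a limit of maps $w_\nu$. Compactness of $\mathcal T_m(1)$ makes the convergence uniform in $T$. ∎

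### A.2 Proof of Lemma 6

Let $\rho$ be small and $q$ a large integer. Constants may depend on $q$, $n$ and $\Lambda$. Only finitely many derivatives of $e$ are used, their number depending on $q$ and $n$. This determines $k$.

The map $\mathrm{id}+e$ is the time-one map of
$$v(t,\cdot)=e\circ(\mathrm{id}+te)^{-1}.$$
This field is supported in $B_{1/8}$ and is defined for $-\frac12\le t\le\frac32$.

*Step 1: Narrow kernels from gates.* The flow of $Y_0$ for time $\log(1/\rho)$ sends $x_i$ to $x_i/\sqrt{\theta(x_i)}$, where $\theta(u)=u^2+\rho^2(1-u^2)$. The pullback of $Y_j$ under this map is $k_j\partial_j$, with
$$k_j(x)=\rho^{-2}\,\theta(x_j)^{3/2}\prod_i\Big(\frac{\rho^2(1-x_i^2)}{\theta(x_i)}\Big)^3 .$$
On $[-\frac34,\frac34]^n$, this is comparable to
$$\rho\,(1+x_j^2/\rho^2)^{-3/2}\prod_{i\ne j}(1+x_i^2/\rho^2)^{-3}.$$

Multiply $k_j$ by a nonnegative cutoff supported in that cube and equal to one on $[-\frac12,\frac12]^n$. The product has integral comparable to $\rho^{n+1}$. Divide by this integral and call the result $K_j$. Then
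$$\int K_j=1,\qquad \int|x|K_j\le C\rho,\qquad |D^lK_j|\le C_l\rho^{-n-l}. \tag{6}$$

Let $a\in B_{1/4}$. As long as its trajectories stay in $B_{1/4}$, the flow of $K_j(\cdot-a)\partial_j$ is a flow of $Y_j$, conjugated by a translation and by the above flow of $Y_0$. For times of size $O(\rho^{n+2})$, it is thus a product of $O(\log(1/\rho))$ gates, with exact trajectories in $[-1,1]^n$. Errors of size $\delta$ in these gates change it by at most $\rho^{-C}\delta$, where $C=C(n)$.

*Step 2: Expansion of the field.* Let $\zeta$ be a cutoff supported in $B_{1/4}$ and equal to one on $B_{3/16}$. Let $f_0$ be the $j$-th component of $v(t,\cdot)$, and put
$$f_{i+1}=\zeta\,(f_i-K_j*f_i).$$
By (6), $\|f_{i+1}\|_{C^l}\le C\rho\|f_i\|_{C^{l+1}}$. With $g=\sum_{i<q}f_i$, telescoping gives $f_0=K_j*g+O(\rho^q)$ on $B_{3/16}$.

Replace the convolution by its Riemann sum on $\rho^2\mathbb Z^n$. By Poisson summation and (6), the error is $O(\rho^{2l}\rho^{-n-l})$ for any fixed $l>n$. Taking $l=q+n$, we obtain on $B_{3/16}$
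$$v(t,x)=\sum_{\nu=1}^Pc_\nu(t)\,K_{j_\nu}(x-a_\nu)\,\partial_{j_\nu}+O(\rho^q). \tag{7}$$
Here $P=O(\rho^{-2n})$, $a_\nu\in B_{1/4}$, and $\sum_\nu\|c_\nu\|_{C^{q+1}}\le C$.

*Step 3: Splitting.* We use the following result [19]. For every $q$, a fixed composition of symmetric splittings approximates the flow of a sum of $P+1$ fields to order $q$ in the step size. It consists of $O_q(P)$ flows of the individual fields.

Apply it on $\mathbb R^{n+1}$ to $\partial_t$ and the $P$ terms of (7), with a step $\tau$ comparable to $\rho^{n+2}$ and $1/\tau\in\mathbb N$. The flows of $\partial_t$ only advance the coefficients. The others are the flows of Step 1.

After stretching $(t,x)$ by $1/\rho$, the $C^{q+1}$ norms of these fields, multiplied by $\tau$, have sum $O(\rho)$. Both the splitting and the exact flow of the sum are therefore time-one maps of piecewise constant fields with integrated $C^{q+1}$ norm $O(\rho)$. Their Taylor expansions agree to order $q$, so they differ by $O(\rho^{q+1})$, uniformly in $P$.

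Within one step, every partial product is $2$-Lipschitz and moves points by $O(\rho^2)$. With gate errors $\delta$, one step consequently differs from the exact flow of $v$ by
$$O(\rho^{q+1}+\tau\rho^q+\rho^{-C}\delta).$$
The flow of $v$ has a bounded Lipschitz constant and preserves $B_{1/8}$. Summing over the $1/\tau$ steps gives the total error
$$O(\rho^{q-n-1}+\rho^{-C}\delta),$$
with a larger $C=C(n)$. When this is small, induction shows that the points stay in $B_{3/16}$ between successive flows, as required.

The number of gates is $O(\rho^{-3n-2}\log(1/\rho))$. Take $\rho=\varepsilon^{\kappa/(3n+3)}$. Then choose $q$ and $\omega$ so large that the error with $\delta=\varepsilon^\omega$ is $O(\varepsilon^2)$. ∎
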